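# The Optimal Side Information for Approximate Message Passing at Every Storage Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing with side information (AMP-SI) reconstructs a signal from linear measurements and a summary of earlier data. Its state evolution (SE) predicts the error for a given summary, but does not say which summary to keep or whether another decoder could do better. We answer both questions for Gaussian signals of length $n$ and summaries of $\beta n^2$ nats, for every $\beta\ge0$. This is the scale on which the earlier measurement matrix can be partly remembered. The smallest error over all encoders and decoders is given by the fixed point of a scalar SE. It is attained by storing the previous estimate, spending the rest of the budget on a choice of basis, and running AMP-SI in that basis. When the earlier measurements are noiseless, storing a single subspace is optimal and the trade-off is explicit. In particular, $m_0$ old and $m$ new equations, with $m_0,m<n<m_0+m$, yield accuracy $\epsilon$ at a storage cost asymptotic to $(n-m_0)(n-m)\log_2(1/\epsilon)$ bits, and no less.

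## I. Introduction

Suppose that a signal $x\in\mathbb R^n$ must be estimated from

$$y=Ax+w, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known and $w$ is noise of variance $\sigma_w^2$ per entry. In applications such as channel estimation, a correlated signal has already been measured with a different matrix. Write $\mathcal D$ for these earlier data. They contain on the order of $n^2$ numbers, and usually only a summary survives as side information (SI).

**AMP with Side Information (AMP-SI):** The AMP-SI algorithm [1], [2] extends approximate message passing [3] by giving each entrywise denoiser $\eta_t$ an SI argument $\tilde x_i$:

$$r^t=y-Ax^t+\frac{r^{t-1}}{m}\sum_{i=1}^n\eta_{t-1}'\big([x^{t-1}+A^Tr^{t-1}]_i,\tilde x_i\big),\qquad x_i^{t+1}=\eta_t\big([x^t+A^Tr^t]_i,\tilde x_i\big). \tag{2}$$

We use the case where $\tilde x_i=(c_i,d_i)$ consists of an earlier estimate and its error variance. We start from $x^0=c$ and $r^0=y-Ac$, and take

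$$\eta_t\big(s,(c,d)\big)=c+\frac{d}{d+\lambda_t^2}(s-c). \tag{3}$$

**State Evolution (SE):** Liu, Rush and Baron [1] used [4] to show that AMP-SI follows a scalar recursion. Suppose that $m/n\to\delta$ and the $d_i$ have limiting distribution $\pi$. For the denoiser (3), the recursion starts from $\lambda_0^2=\sigma_w^2+\delta^{-1}\int a\,d\pi(a)$ and reads

$$\lambda_{t+1}^2=\sigma_w^2+\frac1\delta\int f_{\lambda_t}\,d\pi,\qquad f_\lambda(a):=\frac{a\lambda^2}{a+\lambda^2}. \tag{4}$$

That analysis takes the SI as given. Here we optimize it. Before $(A,y)$ is revealed, an encoder maps $\mathcal D$ to a message $M$ with at most $e^B$ values. A decoder then maps $(M,A,y)$ to an estimate $\hat x$. Both maps are arbitrary measurable functions and may share an independent random seed. Let $\mathrm{MSE}_n(B)$ be the infimum of $\mathbb E\|\hat x-x\|^2/n$ over all such pairs.

**Related Work:** Message passing methods for time-varying or streaming data pass entrywise beliefs between batches [2], [5], [6]. Manoel et al. [6] determine the best error among procedures that retain only marginals. They do not consider summaries that retain correlations.

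Lower bounds for regression with general summaries appear in [7], [8], [9]. The strongest that we know for quadratic memory is [10]: a one-pass learner with $O(n^2)$ bits needs $\Omega(n\log(1/\epsilon))$ exact measurements to reach accuracy $\epsilon$. These results concern orders of magnitude, and we know of no earlier exact trade-off at the $n^2$ scale. Dai, Liu and Rider [11] study the quantization of one subspace by another. The exponent in Corollary II.3 is the one in their volume estimates, but their problem fixes the form of the summary in advance.

**Contribution and Outline:** We compute the limit of $\mathrm{MSE}_n(\beta n^2)$ and show that AMP-SI attains it. There are two main steps. First, after any summary is supplemented with a bounded number of posterior samples, the signal is nearly Gaussian given it, so nonlinear decoders gain nothing. Second, for noiseless earlier measurements, the resulting optimization over distributions has a two-point solution.

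The results concern one summarization step and a fixed $\sigma_w>0$, which may be arbitrarily small. They do not cover repeated recompression, and so do not imply the theorem of [10]. The optimal encoder searches a large codebook, and we make no claim that it is efficient.

Section II gives the results and examples. Sections III and IV contain the proofs.

## II. Main Results

### A. Main Theorem

For a symmetric matrix $S$, let $\pi[S]$ be the empirical distribution of its diagonal entries. Let $T_\pi$ be the quantile function of $\pi$. Logarithms are natural unless marked otherwise.

**Definition II.1 (Cost of a variance profile [12], [13]).** Let $H_n$ and $\Gamma_n$ be symmetric matrices of bounded norm with limiting spectral laws $\nu$ and $\mu$. For $U$ Haar distributed on $O(n)$, the limit

$$I(\nu,\mu)=\lim_n n^{-2}\log\mathbb E\exp\Big(\frac n2\operatorname{tr}H_nU^T\Gamma_nU\Big)$$

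exists. For laws $\mu,\pi$ on $[0,1]$, define

$$R_\mu(\pi)=\sup_\nu\Big\{\frac12\int_0^1T_\nu T_\pi-I(\nu,\mu)\Big\},$$

where $\nu$ ranges over compactly supported laws.

The function $R_\mu$ is lower semicontinuous, so the following minimum is attained:

$$\mathrm{mmse}_\beta(\lambda):=\min\Big\{\int f_\lambda\,d\pi:\ R_\mu(\pi)\le\beta\Big\}. \tag{5}$$

**Theorem II.1.** *Assume the following.*

- **(A1)** *The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$, and $m/n\to\delta\in(0,\infty)$. The noise is $\mathcal N(0,\sigma_w^2I)$ with $\sigma_w>0$. The objects $A$, $w$ and $(x,\mathcal D)$ are independent.*
- **(A2)** *The signal is $\mathcal N(0,I)$. Given $\mathcal D$, it is $\mathcal N(\bar x,\Gamma)$ with $0\preceq\Gamma\preceq I$.*
- **(A3)** *The law of $\Gamma$ is invariant under orthogonal conjugation, and its spectral law converges in probability to a deterministic $\mu$.*
- **(A4)** *The budget satisfies $B_n/n^2\to\beta\in[0,\infty)$ and $B_n/n\to\infty$.*

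*Let $\lambda_*$ be the unique positive solution of*

$$\lambda^2=\sigma_w^2+\frac1\delta\,\mathrm{mmse}_\beta(\lambda). \tag{6}$$

*Then*

$$\lim_n\mathrm{MSE}_n(B_n)=\mathcal E(\beta):=\delta(\lambda_*^2-\sigma_w^2). \tag{7}$$

*The limit is attained by a message that specifies an orthogonal matrix $U$ and vectors $c,d$. AMP-SI (2)–(3), run with the matrix $AU$, satisfies $\lim_t\lim_n\|Ux^t-x\|^2/n=\mathcal E(\beta)$, where the inner limit is in probability.*

Equation (6) has exactly one solution because $\mathrm{mmse}_\beta(\lambda)/\lambda^2$ is continuous, nonincreasing and tends to zero.

To interpret the theorem, note that $f_\lambda$ is concave, so AMP-SI benefits when some entries of the SI are more reliable than others. In a typical basis, all entries are equally reliable. The budget buys an atypical basis in which they are not, and the theorem says that no other use of it is better.

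### B. Examples

*1) Gaussian Signal and an Earlier Batch:* Let $x=\rho x_0+\sqrt{1-\rho^2}\,x_1$, where $x_0,x_1$ are independent $\mathcal N(0,I)$ vectors and $0<\rho\le1$. Let $\mathcal D=(A_0,A_0x_0+w_0)$. Here $A_0$ is $m_0\times n$ with i.i.d. $\mathcal N(0,1/m_0)$ entries, $m_0/n\to\delta_0>0$, and $w_0\sim\mathcal N(0,\sigma_0^2I)$. Then (A2) and (A3) hold with

$$\Gamma=I-\rho^2A_0^T(A_0A_0^T+\sigma_0^2I)^{-1}A_0 .$$

At $\beta=0$, the only feasible $\pi$ is the point mass at the mean of $\mu$. Equation (6) is then the fixed-point equation of the Gaussian-Gaussian SE in [1].

In this example, Gaussianity of the signals matters only for the lower bound. The scheme of Section III-C is rotation equivariant, so the law of its error depends on $(x_0,x)$ only through their Gram matrix. Up to a vanishing quantization error, its output is Lipschitz in $(x_0,x)$. It therefore attains $\mathcal E(\beta)$ whenever $\|x_0\|^2/n\to1$, $\|x\|^2/n\to1$ and $x_0^Tx/n\to\rho$ in probability. Thus $\mathcal E(\beta)$ is also the best error that can be guaranteed over all such signal models.

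*2) Noiseless Earlier Batch:* Now take $\sigma_0=0$ and $p:=1-\delta_0\in(0,1)$. For $0<\alpha<1$ and $p\alpha\le\kappa<\min(p,\alpha)$, define

$$\tau_\alpha(\kappa)=\max_{\frac{\alpha-\kappa}{1-p}\le u\le\frac\kappa p}\frac{\big(\sqrt{\kappa-pu}+\sqrt{\kappa-\alpha+(1-p)u}\,\big)^2}{u(1-u)},\qquad J_\alpha(\kappa)=\frac12\int_{p\alpha}^\kappa\tau_\alpha(\kappa')\,d\kappa'. \tag{8}$$

**Theorem II.2.** *In this model, the minimum in (5) is attained by a law with at most two atoms. With $F(a)=f_\lambda(1-\rho^2+\rho^2a)$,*

$$\mathrm{mmse}_\beta(\lambda)=\min_{(\alpha,\kappa):\,J_\alpha(\kappa)\le\beta}\Big\{\alpha F\Big(\frac\kappa\alpha\Big)+(1-\alpha)F\Big(\frac{p-\kappa}{1-\alpha}\Big)\Big\}. \tag{9}$$

The optimal SI is therefore the previous estimate together with one subspace of dimension $\alpha n$. The denoiser applies one gain on that subspace and another on its orthogonal complement.

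**Corollary II.3.** *Suppose also that $\rho=1$ and $\delta<1<\delta_0+\delta$. Let $\beta(\epsilon)$ be the infimum of the budgets for which $\lim_{\sigma_w\to0}\mathcal E(\beta)\le\epsilon^2$. Then, as $\epsilon\to0$,*

$$\beta(\epsilon)=(1+o(1))\,(1-\delta_0)(1-\delta)\log(1/\epsilon).$$

### C. Numerical Example

Take $\delta_0=\delta=1/2$, $\rho=1$ and $\sigma_w\to0$. For $\alpha=1/2$ and $\kappa=(1+s)/4$, formula (8) gives

$$J=\frac{s^2}{4}\quad\Big(s\le\frac12\Big),\qquad J=\frac1{16}-\frac18\log(2-2s)\quad\Big(s\ge\frac12\Big).$$

This agrees with the known symmetric case and its Gross–Witten transition [14], [15]. The SE fixed point has error $\sqrt{1-s^2}/4$. Even without optimizing $\alpha$, the following errors are achievable.

| $\beta$ | $0$ | $1/16$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| MSE | 0.250 | 0.217 | 0.115 | 0.043 | 0.006 |

## III. Proof of Theorem II.1

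We use the following published results. Write $W_2$ for the quadratic Wasserstein distance and $D$ for relative entropy.

- **(F1)** [13] Let $\Gamma_n$ be deterministic, with spectrum in $[0,1]$ and limiting spectral law $\mu$. For Haar $U$, the measure $\pi[U^T\Gamma_nU]$ satisfies a large deviation principle with speed $n^2$ and good rate function $R_\mu$.
- **(F2)** [16] Suppose that $z$ is centered and has Stein kernel $S$, meaning that $\mathbb E[z\varphi(z)]=\mathbb E[S(z)\nabla\varphi(z)]$ for all test functions $\varphi$. Then $W_2^2(\mathrm{law}(z),\mathcal N(0,I))\le\mathbb E\|S(z)-I\|_F^2$.
- **(F3)** [17] If $Q$ is Gaussian with covariance at most $sI$, then $W_2^2(P,Q)\le2sD(P\|Q)$ for every $P$.
- **(F4)** [18] Let $G_n$ be deterministic, with spectrum in a fixed compact subset of $(0,\infty)$ and limiting spectral law $\pi$. Under (A1), $n^{-1}\mathbb E\operatorname{tr}(G_n^{-1}+A^TA/\sigma_w^2)^{-1}\to\delta(\lambda_\pi^2-\sigma_w^2)$, where $\lambda_\pi$ is the fixed point of (4).

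### A. Step 1

We first show that linear decoding is nearly optimal for any message. For the lower bound we may fix the seed, so that $M$ is a function of $\mathcal D$. Fix $0<\epsilon<1$. Constants in $O(\cdot)$ may depend on $\epsilon$.

Quantize $\bar x$ to a net of the ball of radius $2\sqrt n$. By Jensen's inequality,

$$\mathbb E(\|\bar x\|-2\sqrt n)_+^2\le\mathbb E(\|x\|-2\sqrt n)_+^2\to0.$$

We therefore obtain a vector $c$ with $e^{O(n)}$ possible values and $\mathbb E\|c-\bar x\|^2\le\epsilon n$.

Given $\mathcal D$, draw $z_1,z_2,\ldots$ independently from $\mathcal N(0,\Gamma+\epsilon I)$, and independently of everything else. Define

$$\mathcal G_j=\sigma(M,c,z_1,\ldots,z_j),\qquad\hat\Gamma_j=\mathbb E[\Gamma+\epsilon I\mid\mathcal G_j].$$

Conditioning on a suitable number of extra observations is the pinning idea of [19]. Posterior samples are also used in [10], in a different way.

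**Lemma III.1.** *For some $j<\lceil\epsilon^{-3}\rceil$,*

$$\mathbb E\,W_2^2\big(\mathrm{law}(x\mid\mathcal G_j),\mathcal N(c,\hat\Gamma_j)\big)\le16\epsilon n.$$

*Proof.* The matrices $\hat\Gamma_j$ form a martingale. Its expected squared increments sum to at most $\mathbb E\|\Gamma\|_F^2\le n$. Hence some $j<\lceil\epsilon^{-3}\rceil$ has

$$\mathbb E\|\hat\Gamma_{j+1}-\hat\Gamma_j\|_F^2\le\epsilon^3n.$$

Gaussian integration by parts, conditionally on $\mathcal D$ and $\mathcal G_j$, gives

$$\mathbb E[z_{j+1}\varphi(z_{j+1})\mid\mathcal G_j]=\mathbb E[(\Gamma+\epsilon I)\nabla\varphi(z_{j+1})\mid\mathcal G_j]=\mathbb E[\hat\Gamma_{j+1}\nabla\varphi(z_{j+1})\mid\mathcal G_j].$$

Thus $\hat\Gamma_{j+1}$ is a Stein kernel for $z_{j+1}$ given $\mathcal G_j$. Apply (F2) to $\hat\Gamma_j^{-1/2}z_{j+1}$. Since $\epsilon I\preceq\hat\Gamma_j\preceq2I$,

$$\mathbb E\,W_2^2\big(\mathrm{law}(z_{j+1}\mid\mathcal G_j),\mathcal N(0,\hat\Gamma_j)\big)\le2\epsilon^{-2}\cdot\epsilon^3n=2\epsilon n.$$

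Given $\mathcal G_j$, the vector $z_{j+1}$ has the law of $x-\bar x$ plus independent $\mathcal N(0,\epsilon I)$ noise. The triangle inequality now proves the lemma, because $1+1+\sqrt2\le4$. ∎

Write $\mathcal G=\mathcal G_j$, $\hat\Gamma=\hat\Gamma_j$ and $\Sigma=(\hat\Gamma^{-1}+A^TA/\sigma_w^2)^{-1}$.

**Lemma III.2.** *Every estimate $\hat x$ that is a function of $(\mathcal G,A,y)$ satisfies*

$$\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\ge(\mathbb E\operatorname{tr}\Sigma)^{1/2}-4\sqrt{\epsilon n}\,\big(1+\sqrt2/\sigma_w\big).$$

*Proof.* By Lemma III.1, we can couple $x$ with a vector $x'$ that is $\mathcal N(c,\hat\Gamma)$ given $\mathcal G$, with $\mathbb E\|x-x'\|^2\le16\epsilon n$. Take $(x,x',\mathcal G)$ independent of $(A,w)$.

Given $(\mathcal G,A)$, compare the law of $(x',y)$ with that of $(x',Ax'+w)$. By convexity, their relative entropy is on average at most

$$\frac{\mathbb E\|A(x-x')\|^2}{2\sigma_w^2}\le\frac{8\epsilon n}{\sigma_w^2}.$$

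Under the second law, the posterior of $x'$ is Gaussian with covariance $\Sigma\preceq2I$. By the chain rule and (F3), the true posterior of $x'$ is within mean square $W_2$ distance $32\epsilon n/\sigma_w^2$ of that Gaussian.

Any point mass is at $W_2$ distance at least $(\operatorname{tr}\Sigma)^{1/2}$ from the Gaussian. Apply the triangle inequality to the point mass at $\hat x$, and once more to replace $x'$ by $x$. ∎

### B. Step 2

Next we use the budget to restrict the spectral law $\hat\pi$ of $\hat\Gamma$. Call an orthogonal matrix $U$ *bad* if

$$\int f_{\lambda_*}\,d\pi[U^T\Gamma U]\le\mathrm{mmse}_\beta(\lambda_*)-\epsilon .$$

The laws satisfying this inequality form a compact set, on which $R_\mu>\beta$ by (5). Hence $R_\mu\ge\beta+2\xi$ there, for some $\xi>0$.

By (A3), there are events $\mathcal S_n$, determined by the spectrum of $\Gamma$ and of probability tending to one, on which the spectral law converges uniformly to $\mu$. Condition on the spectrum and apply (F1). For large $n$ and every fixed $U$,

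$$\Pr(U\text{ is bad},\ \mathcal S_n)\le e^{-(\beta+\xi)n^2}.$$

Let $\hat U$ be an eigenbasis of $\hat\Gamma$, chosen as a measurable function of $(M,c,z_1,\ldots,z_j)$. Given $\mathcal D$, the density of each $z_i$ is at most $(2/\epsilon)^{n/2}$ times the $\mathcal N(0,2I)$ density. At the cost of a factor $e^{O(n)}$, we may therefore treat the $z_i$ as independent of $\mathcal D$. A union bound over the values of $(M,c)$ gives

$$\Pr(\hat U\text{ is bad},\ \mathcal S_n)\le e^{B_n+O(n)-(\beta+\xi)n^2}\to0.$$

The eigenvalues of $\hat\Gamma$ are $\epsilon+\mathbb E[(\hat U^T\Gamma\hat U)_{ii}\mid\mathcal G]$. The function $f_{\lambda_*}$ is nonnegative, increasing and concave. By Jensen's inequality, with probability tending to one,

$$\int f_{\lambda_*}\,d\hat\pi\ge\mathrm{mmse}_\beta(\lambda_*)-2\epsilon. \tag{10}$$

Suppose that (10) holds and $\lambda_{\hat\pi}<\lambda_*$. Since $f_\lambda(a)/\lambda^2$ decreases in $\lambda$, the two fixed-point equations give

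$$1\ge\frac{\sigma_w^2}{\lambda_{\hat\pi}^2}+\frac{\int f_{\lambda_*}d\hat\pi}{\delta\lambda_*^2}\ge\frac{\sigma_w^2}{\lambda_{\hat\pi}^2}+1-\frac{\sigma_w^2+2\epsilon/\delta}{\lambda_*^2}.$$

So (10) always implies $\lambda_{\hat\pi}^2\ge\lambda_*^2/(1+2\epsilon/(\delta\sigma_w^2))$.

By compactness, (F4) holds uniformly over matrices with spectrum in $[\epsilon,2]$. As $\hat\Gamma$ is independent of $A$,

$$\liminf_n\frac1n\mathbb E\operatorname{tr}\Sigma\ge\delta\Big(\frac{\lambda_*^2}{1+2\epsilon/(\delta\sigma_w^2)}-\sigma_w^2\Big).$$

Apply Lemma III.2 and let $\epsilon\to0$. This proves $\liminf_n\mathrm{MSE}_n(B_n)\ge\mathcal E(\beta)$.

### C. Step 3

It remains to attain the bound. Let $\pi_*$ attain (5) at $\lambda_*$, and let $\bar a$ be the mean of $\mu$. By concentration of Haar measure, $R_\mu$ vanishes exactly at the point mass at $\bar a$.

We first select $U$ so that $\pi[U^T\Gamma U]\to\pi_*$ in probability. If $\beta=0$, a single Haar matrix does this.

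If $\beta>0$, fix $0<s<1$ and $\beta'\in(s\beta,\beta)$. Let $\pi_s$ have quantile function $sT_{\pi_*}+(1-s)\bar a$. Since $R_\mu$ is convex in the quantile function, $R_\mu(\pi_s)\le s\beta$. Use the seed to draw $\lceil e^{\beta'n^2}\rceil$ independent Haar matrices. Given $\Gamma$, on the event $\mathcal S_n$, each one puts $\pi[U^T\Gamma U]$ in a given neighborhood of $\pi_s$ with probability at least $e^{-(s\beta+o(1))n^2}$, by (F1). So one of them does so with probability tending to one, and the encoder stores its index. Let $s\uparrow1$ and shrink the neighborhood, both slowly with $n$.

In both cases we can leave $\omega(n)$ nats unused. With them, the encoder stores $c$ and $d\in[0,1]^n$ such that

$$\mathbb E\|c-U^T\bar x\|^2=o(n),\qquad\max_i|d_i-(U^T\Gamma U)_{ii}|\to0.$$

Put $z=U^Tx-c$. Given $(\mathcal D,U)$, the vector $U^T(x-\bar x)$ is Gaussian with covariance $U^T\Gamma U\preceq I$. Its bounded diagonal quadratic forms therefore have variance $O(n)$. For every continuous $\varphi$, it follows that in probability

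$$\frac1n\sum_i\varphi(d_i)\to\int\varphi\,d\pi_*,\qquad\frac1n\sum_i\varphi(d_i)z_i^2\to\int a\varphi(a)\,d\pi_*(a). \tag{11}$$

The matrix $AU$ is i.i.d. Gaussian and independent of $(z,d)$. After subtracting $c$, recursion (2)–(3) is AMP for the signal $z$, started at zero, with denoisers $g_t(v)_i=d_iv_i/(d_i+\lambda_t^2)$.

By [4, Theorem 14], restated in [1], the squared error of AMP follows SE under the following conditions. The denoisers must be uniformly Lipschitz, and $\|z\|^2/n$ and $\|w\|^2/m$ must converge. In addition, the quantities

$$n^{-1}\mathbb E[z^Tg_t(z+Z)],\qquad n^{-1}\mathbb E[g_t(z+Z)^Tg_{t'}(z+Z')]$$

must converge whenever the pairs $(Z_i,Z_i')$ are i.i.d. centered Gaussian.

Our denoisers are 1-Lipschitz, and (11) gives the required limits, after passing to almost surely convergent subsequences. The limiting error at noise level $\lambda$ is

$$\int\frac{\lambda^4a+a^2\lambda^2}{(a+\lambda^2)^2}\,d\pi_*(a)=\int f_\lambda\,d\pi_*.$$

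Thus SE is (4) with $\pi=\pi_*$. It decreases to its unique fixed point, which is $\lambda_*$.

Finally, project the output onto the ball of radius $2\sqrt n$. The loss becomes uniformly integrable, so $\limsup_n\mathrm{MSE}_n(B_n)\le\mathcal E(\beta)$. ∎

## IV. Proof of Theorem II.2 and Corollary II.3

Here $\Gamma=(1-\rho^2)I+\rho^2P$, where $P$ is a Haar-distributed projection of rank $(p+o(1))n$. Let $R$ be the rate function of $\pi[P]$ given by (F1). It is finite only at laws with mean $p$.

Let $\partial$ denote differentiation along conjugation by rotations of the $(i,j)$ plane, so that

$$\partial P_{ij}=P_{ii}-P_{jj},\qquad\partial P_{ii}=-2P_{ij}=-\partial P_{jj}.$$

Let $\langle\cdot\rangle$ denote expectation under the law of $P$ tilted by a smooth weight $W>0$. Rotation invariance and $P^2=P$ give, for smooth $\varphi$,

$$\langle\partial\varphi\rangle=-\langle\varphi\,\partial\log W\rangle,\qquad\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii}). \tag{12}$$

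These are loop equations of the kind used for matrix integrals in an external field [20].

### A. Step 1

We first show that the law with mass $\alpha$ at $\kappa/\alpha$ and mass $1-\alpha$ at $(p-\kappa)/(1-\alpha)$ has rate $J_\alpha(\kappa)$.

This rate equals the local large deviation rate at $\kappa$ of

$$\kappa_n:=\frac1n\sum_{i\le\alpha n}P_{ii}.$$

Indeed, if $\pi[P]$ is near the two-point law, then $\kappa_n$ is near $\kappa$ after one of $n!=e^{o(n^2)}$ permutations. Conversely, given $\kappa_n$, the law of $P$ is invariant under rotations within each of the two blocks. Each $P_{ii}$ then differs from its block average by $O(1/n)$ in mean square.

Let $\Lambda$ be a subsequential limit of the convex functions $\tau\mapsto n^{-2}\log\mathbb Ee^{\tau n^2\kappa_n/2}$. Fix $\tau>0$ at which $\Lambda$ is differentiable, and put $\kappa=2\Lambda'(\tau)$. For $0<u<1$, use the weight

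$$W=\exp\Big(-\frac n2\sum_ih_iP_{ii}\Big),\qquad h_1=\tau u,\quad h_i=0\ \ (1<i\le\alpha n),\quad h_i=\tau\ \ (i>\alpha n).$$

Since $\operatorname{tr}P$ is constant, this weight is within a factor $e^{O(n)}$ of a multiple of $e^{\tau n^2\kappa_n/2}$. Hence $\langle\kappa_n\rangle\to\kappa$.

By (12), $\langle P_{jj}-P_{11}\rangle=n(h_1-h_j)\langle P_{1j}^2\rangle$. Divide by $n(h_1-h_j)$ and sum over $j>1$. With $Q_n(u)=\langle P_{11}\rangle$, this gives

$$\tau\langle P_{11}(1-P_{11})\rangle=X(1-Q_n)+YQ_n+o(1),$$

where

$$X=\frac{\kappa-pu}{u(1-u)},\qquad Y=\frac{\kappa-\alpha+(1-p)u}{u(1-u)}.$$

Also $Q_n'=-(n\tau/2)\operatorname{Var}(P_{11})$. So $Q_n$ is nonincreasing, and the variance tends to zero in $L^1(du)$. Along a subsequence, $Q_n$ converges almost everywhere to a nonincreasing right-continuous function $Q$ with values in $[0,1]$, and

$$\tau Q(1-Q)=X(1-Q)+YQ\qquad(0<u<1). \tag{13}$$

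Where $X,Y>0$, equation (13) and Cauchy–Schwarz give

$$\tau=\frac XQ+\frac Y{1-Q}\ge(\sqrt X+\sqrt Y)^2.$$

For the reverse inequality, consider $2\tau Q-\tau-(X-Y)$. Since $X-Y=\alpha/u-(1-\alpha)/(1-u)$, this function runs from $-\infty$ to $+\infty$ on $(0,1)$. It has only downward jumps, so it has a zero. At that zero, (13) gives $X=\tau Q^2$ and $Y=\tau(1-Q)^2$, and thus $(\sqrt X+\sqrt Y)^2=\tau$.

These two facts force $p\alpha<\kappa<\min(p,\alpha)$ and $\tau=\tau_\alpha(\kappa)$. The function $\tau_\alpha$ is finite and strictly increasing on this interval. Hence every subsequential limit is differentiable on $(0,\infty)$, with $2\Lambda'=\tau_\alpha^{-1}$. The Gärtner–Ellis theorem gives the rate

$$\frac{\tau\kappa}2-\Lambda(\tau)=J_\alpha(\kappa).$$

Evaluating (8) at the two ends of its interval gives

$$\tau_\alpha(\kappa)\ge\frac{p(1-\alpha)}{p-\kappa}-1,\qquad\tau_\alpha(\kappa)\ge\frac{\alpha(1-p)}{\alpha-\kappa}-1. \tag{14}$$

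So $J_\alpha(\kappa)\to\infty$ as $\kappa\uparrow\min(p,\alpha)$, and the remaining endpoint has infinite rate.

### B. Step 2

We now show that two atoms suffice. Put $\gamma=(\lambda^2+1-\rho^2)/\rho^2>0$. The function $F$ is an increasing affine function of $-1/(a+\gamma)$, so we must minimize

$$\ell(\pi)=-\int\frac{d\pi(a)}{a+\gamma}$$

subject to $R(\pi)\le\beta$. Let $\ell_*$ be the minimum.

*Penalization.* For $L>0$, let $\phi(\ell)=\zeta e^{L(\ell-\ell_*)}$ and

$$\Phi=\min_\pi\{R(\pi)+\phi(\ell(\pi))\}. \tag{15}$$

The value $\Phi$ is concave in $\zeta$. Choose $\zeta\in[1/L,2/L]$ at which it is differentiable. All minimizers then share one value $\ell_L$ of $\ell$.

Since $\Phi\le\beta+2/L$, they satisfy $R\le\beta+2/L$ and $\ell_L\le\ell_*+L^{-1}\log(L\beta+2)$. Laws with at most two atoms form a compact set. It therefore suffices to find, for each $L$, a minimizer of (15) with at most two atoms.

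*A finite-dimensional problem.* For $v\in\mathbb R^n$, define

$$\ell_v(P)=\frac1n\sum_i\big[v_i^2(P_{ii}+\gamma)-2v_i\big]=\ell(\pi[P])+\frac1n\sum_i(P_{ii}+\gamma)\Big(v_i-\frac1{P_{ii}+\gamma}\Big)^2. \tag{16}$$

Use the weight $W=e^{-n^2\phi(\ell_v(P))}$, and let $Z(v)=\mathbb EW$. Moving a coordinate into $\mathcal I=[1/(1+\gamma),1/\gamma]$ decreases (16). Hence $Z$ has a global maximizer in $\mathcal I^n$.

We have $\max_vZ(v)=e^{-n^2\Phi+o(n^2)}$. The upper bound follows from Varadhan's lemma and (16). For the lower bound, sum $Z$ over a grid of mesh $1/n$, which has $e^{o(n^2)}$ points.

Call a sequence $v\in\mathcal I^n$ *nearly optimal* if $Z(v)=e^{-n^2\Phi+o(n^2)}$. Under its tilted law, $\pi[P]$ approaches the minimizers of (15), and the last term of (16) tends to zero in probability. Indeed, by the large deviation upper bound, a fixed deviation from either conclusion has total weight at most $e^{-n^2(\Phi+\xi)}$ for some $\xi>0$.

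Write $q(s)=1/s-\gamma$ and $\theta=2\phi'(\ell_v(P))$. For nearly optimal $v$, we have shown that

$$\frac1n\sum_i\big\langle(P_{ii}-q(v_i))^2\big\rangle\to0,\qquad\theta\to\theta_0:=2\phi'(\ell_L)\ \text{ in probability}. \tag{17}$$

The variable $\theta$ is bounded above and away from zero.

Now let $v$ be an exact maximizer. Pass to a subsequence along which the empirical law of its coordinates converges to some $\nu$. By (17), the image of $\nu$ under $q$ minimizes (15). We show that $\nu$ has at most two support points.

Define

$$K(s,s')=\frac1{ss'(s+s')},\qquad\Psi(s)=\int K(s,s')\,d\nu(s')-\theta_0\,q(s)(1-q(s)).$$

For $s\ne s'$, we have $K(s,s')=-(q(s)-q(s'))/(s^2-s'^2)$. Moreover,

$$s\Psi(s)=\int\frac{d\nu(s')}{s'(s+s')}+\theta_0\Big[\frac1s+\gamma(1+\gamma)s-1-2\gamma\Big] \tag{18}$$

is strictly convex for $s>0$.

**Lemma IV.1.** *For $s\in\operatorname{supp}\nu$, we have $0\le\Psi(s)\le K(s,s)\,\nu(\{s\})$.*

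*Proof.* Stationarity of $Z$ gives $\langle\theta P_{ii}\rangle=\langle\theta\rangle q(v_i)$. Put $\chi=\theta^2-2L\theta/n^2$, which is positive for large $n$. Applying (12) to $\varphi=\theta P_{ij}$ gives

$$\langle\theta(P_{ii}-P_{jj})\rangle=-n(v_i^2-v_j^2)\langle\chi P_{ij}^2\rangle.$$

Therefore

$$n\langle\chi P_{ij}^2\rangle=\langle\theta\rangle K(v_i,v_j)\qquad(v_i\ne v_j). \tag{19}$$

Suppose instead that $v_i=v_j$ with $i\ne j$. Replace $v_i^2,v_j^2$ by $v_i^2+\epsilon,v_j^2-\epsilon$. The first two derivatives of $\ell_v$ at $\epsilon=0$ are $(P_{ii}-P_{jj})/n$ and $1/(nv_i^3)$. The condition $Z''\le0$ reads

$$\frac n4\big\langle\chi(P_{ii}-P_{jj})^2\big\rangle\le\frac{\langle\theta\rangle}{2v_i^3}.$$

A rotation by $45^\circ$ in the $(i,j)$ plane preserves $W$ and $\chi$, and turns $(P_{ii}-P_{jj})^2/4$ into $P_{ij}^2$. Thus

$$0\le n\langle\chi P_{ij}^2\rangle\le\langle\theta\rangle K(v_i,v_j)\qquad(v_i=v_j). \tag{20}$$

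By (17), we can choose $i=i(n)$ with $v_i\to s$ and $\langle(P_{ii}-q(s))^2\rangle\to0$. Sum (19) and (20) over $j\ne i$, divide by $n$, and use the second identity in (12). The fraction of indices with $v_j=v_i$ is at most $\nu(\{s\})+o(1)$. Taking limits proves the lemma. ∎

**Lemma IV.2.** *If two atoms of $\nu$ have no support between them, then $\Psi(s)\le0$ for some $s$ strictly between them.*

*Proof.* Across this gap, $G(s)=\int(s^2-s'^2)^{-1}d\nu(s')$ runs continuously from $+\infty$ to $-\infty$. Choose $s$ in the gap with

$$G(s)+\theta_0(1-2q(s))=0.$$

Set $v_1=s$, and move the $o(n)$ other coordinates in a small fixed neighborhood of $s$ to its boundary. This changes $\ell_v$ by $o(1)$ uniformly. The new sequence is nearly optimal and has the same limit $\nu$.

Let $Q=\langle P_{11}\rangle$ under its tilted law. Applying (12) to $\varphi=P_{1j}$ and summing gives

$$\frac1n\sum_{j>1}\frac{\langle P_{jj}\rangle-Q}{s^2-v_j^2}=\langle\theta P_{11}(1-P_{11})\rangle\le\theta_0Q(1-Q)+o(1).$$

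Write $Q=q(s)+\Delta$. By (17), the left side is $\int K(s,s')\,d\nu(s')-\Delta G(s)+o(1)$. Rearranging,

$$\Psi(s)\le\Delta\big[G(s)+\theta_0(1-2q(s))\big]-\theta_0\Delta^2+o(1)\le o(1).\qquad∎$$

By Lemma IV.1, every accumulation point of $\operatorname{supp}\nu$ is a zero of $\Psi$. By (18), there are at most two such points. So if the support has at least three points, it contains three consecutive isolated ones, $s_1<s_2<s_3$.

Lemma IV.2 then gives a point on each side of $s_2$ at which $\Psi\le0$. Strict convexity of (18) forces $\Psi(s_2)<0$, contradicting Lemma IV.1. Hence $\nu$ has at most two support points. Together with Step 1, this proves Theorem II.2. ∎

### C. Step 3

Finally, we prove Corollary II.3. Put $\lambda^2=\epsilon^2/\delta$. The ratio $\mathrm{mmse}_\beta(\lambda)/\lambda^2$ is continuous and strictly decreasing in $\lambda$. So by (6), $\lim_{\sigma_w\to0}\mathcal E(\beta)\le\epsilon^2$ holds exactly when $\mathrm{mmse}_\beta(\lambda)\le\delta\lambda^2$.

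By (9), this means that some pair with $J_\alpha(\kappa)\le\beta$ satisfies

$$\alpha\frac{a}{a+\lambda^2}+(1-\alpha)\frac{b}{b+\lambda^2}\le\delta,\qquad a=\frac\kappa\alpha\ \ge\ p\ \ge\ b=\frac{p-\kappa}{1-\alpha}. \tag{21}$$

For the lower bound, (21) forces $\alpha\le\delta(1+\lambda^2/p)$ and $b\le\lambda^2/(1-\delta)$. Integrating the first inequality in (14) gives

$$\beta\ge\frac{p(1-\alpha)}2\log\frac pb-\frac12\ge(1-o(1))\,p(1-\delta)\log\frac1\epsilon.$$

For the upper bound, fix $\alpha\in(p,\delta)$ and take $b=(\delta-\alpha)\lambda^2$. This satisfies (21) for small $\lambda$. On the interval in (8), we have $u\ge(\alpha-p)/(1-p)$ and $1-u\ge(p-\kappa)/p$. In the notation of Step 1, it follows that $X=O(1)$ and $Y\le p(1-\alpha)/(p-\kappa)$. Therefore

$$\tau_\alpha(\kappa)\le\frac{p(1-\alpha)}{p-\kappa}+O\big((p-\kappa)^{-1/2}\big).$$

Integration gives $J_\alpha(\kappa)\le p(1-\alpha)\log(1/\epsilon)+O(1)$. Let $\epsilon\to0$ and then $\alpha\uparrow\delta$, recalling that $p=1-\delta_0$. ∎
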